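# PageRank Concentration under Label-Aware Motif Weights: A One-sided Drift Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the main theorem on label-aware motif (LAM) weighting [2]. The setting is a stochastic block model with two blocks of $N$ nodes and fixed edge probabilities $p_{in}>p_{out}>0$. The query label is carried by the whole seed block, and by each other node independently with a fixed probability. The theorem says that for large $N$, with high probability, LAM raises the average personalized PageRank (PPR) value in the seed block. The original proof approximates the walk by a chain on node classes and compares the solutions of two recurrences. We instead prove one inequality for a single step of each walk and iterate it. The argument covers every label probability, all seeds in the block, and all truncation lengths $T\ge1$ at once, including $T=\infty$. Its only external tool is Hoeffding's inequality.

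## 1 INTRODUCTION

Local clustering looks for a well-connected set of nodes near a seed, often by ranking nodes according to their PPR values [1]. When nodes carry labels, the edges can be reweighted to steer the random walk toward the labels in a query. The LAM framework [2] gives extra weight to edges that lie in triangles of labeled nodes. Its main guarantee [2, Theorem 3.2] is that, in a dense two-block model, this reweighting moves PPR mass into the seed block $H_0$ from the other block $H_1$.

**Example 1.1.** Let $p_{in}=2p_{out}$ and let $N$ be large. The ordinary walk changes blocks with probability about $1/3$ at each step. If every node is labeled, the LAM walk does so with probability about $2/7$. Thus LAM makes it harder to leave $H_0$, but it can also make it harder to return. A proof has to balance these two effects.

**Prior works.** The only earlier proof we know is the one in [2]. It has four stages:

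1. It proves concentration of the weighted degrees between three classes of nodes.
2. It deduces concentration of the $t$-step landing probabilities, referring to the method of [6] and omitting the details.
3. It discards the unlabeled class.
4. It solves two recurrences and compares their solutions.

The last stage uses an inequality that fails when labels are rare in $H_1$ (Section 2.2).

**Our work.** We follow a single statistic, the expected *sign* of the walk, where the sign is $+1$ on $H_0$ and $-1$ on $H_1$. Up to a vanishing error, one ordinary step multiplies the sign by a constant $c$ in expectation. After one LAM step, the expected sign is *at least* $c_M$ times the current sign, for a constant $c_M>c$. The reason is that removing labels from $H_1$ only favors $H_0$, so the symmetric case in Example 1.1 is the worst one. The bound holds at every node, labeled or not, and so it can be iterated directly.

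This paper makes two contributions, both for the model above with fixed parameters:

- We give a complete proof of the theorem in which a two-line induction replaces stages 2–4 (Section 3.2).
- We obtain an explicit positive gap, with one threshold on $N$ that serves all seeds in $H_0$ and all $T\ge1$ (Theorem 3.1).

## 2 PRELIMINARIES & LITERATURE REVIEW

We first fix the model and the quantity to be compared, and then discuss earlier analyses.

### 2.1 Notations and Problem Formulation

**Notations.** We abbreviate $p=p_{in}$, $r=p_{out}$ and $q=p_q$. Throughout, the parameters

$$0<r<p\le1,\qquad 0\le q\le1,\qquad 0<\lambda<1,\qquad 0<\alpha<1$$

are fixed while $N$ grows. The condition $r>0$ is implicit in [2], which divides by $p_{out}$. It is also necessary, since for $r=0$ neither walk leaves $H_0$. Inequalities between vectors are entrywise, and adding a scalar to a vector adds it to each entry.

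**Definition 1 (Random Graph [2]).** A graph $G\sim S(N,2,p,r,q)$ has two blocks $H_0,H_1$ of $N$ nodes each. Two distinct nodes are adjacent with probability $p$ if they share a block, and with probability $r$ otherwise. Every node of $H_0$ carries the query label, and each node of $H_1$ carries it with probability $q$. All these choices are independent. We call the nodes with the query label *labeled*.

**Average PPR Value.** Let $P$ be the transition matrix of the simple random walk on $G$, with the convention that the walk stays put at an isolated node. For a seed $s\in H_0$ and a maximum length $T\in\{1,2,\dots,\infty\}$, define

$$R_t=\sum_{v\in H_0}P^t(s,v),\qquad \widetilde\pi(H_0)=\frac1N\sum_{t=0}^{T}\alpha(1-\alpha)^tR_t .$$

Thus $\widetilde\pi(H_0)$ is the expected PPR value of a uniformly chosen node of $H_0$. This is the quantity compared in [2].

### 2.2 Related Work

**Random Walks on Block Models.** Kloumann, Ugander and Kleinberg [6] showed that, for the ordinary walk, the difference between the landing probabilities of the two blocks behaves like $c^t$, where $c=(p-r)/(p+r)$. Like us, they first establish a concentration event and then argue deterministically. Finer approximations of PageRank vectors appear in [4, 8]. They assume independent edges, whereas LAM weights are dependent.

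**Reweighted Graphs.** The closest precursor of our one-step bound is due to Tsourakakis, Pachocki and Mitzenmacher [10, Lemma 1]. Without labels, they show that one step of the triangle-weighted walk is more likely to stay in its block than one ordinary step. Our constant $c_M$ and the inequality $c_M>c$ amount to the two-block case of their calculation, which we rederive. Other reweightings have been analyzed for noisy labels [3] and for graph curvature [7].

The iteration in Lemma 3.3 is the standard way to use a geometric drift condition for a Markov chain; see, e.g., [9]. What we add is the observation that the fully labeled case bounds the drift at every node for every $q$.

**The Original Proof.** Table 1 compares our argument with that of [2].

*Table 1: Ingredients needed by the two proofs.*

| Ingredient | [2] | This paper |
|---|---|---|
| Concentration of neighbor and common-neighbor counts | ✔ | ✔ |
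| Two-sided approximation of $t$-step landing probabilities | ✔ | ✘ |
| Removal of the unlabeled class from the walk | ✔ | ✘ |
| Solution and comparison of the block recurrences | ✔ | ✘ |

With $\rho=p/r$, the proof of Lemma 3.4 in [2] ends by using the inequality

$$a:=\frac{\rho^2+q}{\rho^2+2q+q^2}-\frac{1+q}{1+2q+\rho^2q^2}\;>\;c .$$

This is false for small $q$, because $a\to0$ as $q\to0$. For instance, $\rho=2$ and $q=1/4$ give $a=111/511<1/3=c$. The theorem is nevertheless true, and our proof does not use this inequality.

## 3 THE DRIFT ARGUMENT

In this section, we recall the LAM weights and then prove the theorem.

### 3.1 Edge Weights under LAM

For distinct nodes $u,v$, let $\Lambda_{uv}$ be the number of their labeled common neighbors. With one query label, Definitions 2–4 of [2] take the following form.

**Definition 2 (The LAM Graph [2]).** The graph $G_M$ has the nodes and edges of $G$. An edge $(u,v)$ has weight

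$$w_M(u,v)=\begin{cases}1-\lambda+\lambda\Lambda_{uv}&\text{if $u$ and $v$ are both labeled,}\\ 1-\lambda&\text{otherwise.}\end{cases}$$

The walk on $G_M$ picks an incident edge with probability proportional to its weight. We write $P_M$ for its transition matrix, and define $R^M_t$ and $\widetilde\pi_M(H_0)$ by replacing $P$ with $P_M$.

### 3.2 Concentration of PPR under LAM

Set

$$c=\frac{p-r}{p+r}=\frac{p^2-r^2}{(p+r)^2},\qquad c_M=\frac{p^2-r^2}{p^2+3r^2}.$$

Since $(p+r)^2-(p^2+3r^2)=2r(p-r)>0$, we have $0<c<c_M<1$.

**Theorem 3.1.** *Fix $0<r<p\le1$, $q\in[0,1]$ and $\lambda,\alpha\in(0,1)$, and let $G\sim S(N,2,p,r,q)$. For every $\delta>0$ and all sufficiently large $N$, with probability at least $1-\delta$,*

$$\widetilde\pi_M(H_0)-\widetilde\pi(H_0)\;\ge\;\frac{\alpha(1-\alpha)(c_M-c)}{4N}\;>\;0$$

*holds simultaneously for all seeds $s\in H_0$ and all $T\in\{1,2,\dots,\infty\}$.*

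Let $f$ be the vector equal to $+1$ on $H_0$ and $-1$ on $H_1$. Then $P^tf(s)=2R_t-1$ and $P_M^tf(s)=2R_t^M-1$, so it suffices to see how the two matrices act on $f$. The first lemma treats one step, and the second passes to any number of steps.

**Lemma 3.2.** *For every fixed $\epsilon>0$, with probability tending to $1$ as $N\to\infty$,*

$$Pf\le cf+\epsilon\qquad\text{and}\qquad P_Mf\ge c_Mf-\epsilon .$$

*Proof.* For a node $u$, put $(x,y)=(p,r)$ if $u\in H_0$, and $(x,y)=(r,p)$ if $u\in H_1$. Consider the following counts, where $v\ne u$.

| Count | Mean, up to $O(1)$ |
|---|---|
| neighbors of $u$ in $H_0$ (all are labeled) | $xN$ |
| neighbors of $u$ in $H_1$ | $yN$ |
| labeled neighbors of $u$ in $H_1$ | $qyN$ |
| $\Lambda_{uv}$ for $v\in H_0$ | $(xp+qyr)N$ |
| $\Lambda_{uv}$ for $v\in H_1$ | $(xr+qyp)N$ |

Each count is a sum of at most $2N$ indicators, one for each node $z$ that could be counted. These indicators are independent, since the one for $z$ depends only on the label of $z$ and its edges to $u$ and $v$.

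Hoeffding's inequality [5] states that a sum of $n$ independent indicators deviates from its mean by at least $\tau$ with probability at most $2e^{-2\tau^2/n}$. Take $\tau=N^{2/3}$ and apply a union bound. With probability $1-O(N^2e^{-N^{1/3}})$, all the counts are within $O(N^{2/3})$ of the listed values. We work on this event, so every $o(1)$ below is uniform in $u$.

The first two rows give the claim for $P$:

$$Pf(u)=\frac{x-y}{x+y}+o(1)=cf(u)+o(1).$$

If $u$ is unlabeled, then $u\in H_1$ and all its edges have the same weight. Hence $P_Mf(u)=Pf(u)=-c+o(1)$, which suffices because $-c>-c_M=c_Mf(u)$.

If $u$ is labeled, the terms $1-\lambda$ contribute only $O(N)$ to its weighted degree. Summing $\lambda\Lambda_{uv}$ over its labeled neighbors $v$, we find that its edges into $H_0$ and $H_1$ have total weights $\lambda N^2(X_q+o(1))$ and $\lambda N^2(Y_q+o(1))$, where

$$X_q=x(xp+qyr)>0,\qquad Y_q=qy(xr+qyp).$$

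Since $q\le1$, we have $X_q\ge qX_1$ and $Y_q\le qY_1$. Thus $X_1Y_q\le qX_1Y_1\le X_qY_1$, that is, $Y_q/X_q\le Y_1/X_1$. The function $(1-\xi)/(1+\xi)$ decreases for $\xi\ge0$, so

$$P_Mf(u)+o(1)=\frac{X_q-Y_q}{X_q+Y_q}\;\ge\;\frac{X_1-Y_1}{X_1+Y_1}=\frac{p(x^2-y^2)}{p(x^2+y^2)+2xyr}=c_Mf(u).$$

The last equality uses $\{x,y\}=\{p,r\}$. □

**Lemma 3.3.** *Let $Q$ be a row-stochastic matrix, $g$ a vector, $0\le b<1$ and $\epsilon\ge0$. If $Qg\ge bg-\epsilon$, then $Q^tg\ge b^tg-\frac{\epsilon}{1-b}$ for all $t\ge0$.*

*Proof.* The case $t=0$ is immediate. The matrix $Q^t$ preserves inequalities and constant vectors, so by induction

$$Q^{t+1}g=Q^t(Qg)\ge bQ^tg-\epsilon\ge b^{t+1}g-\frac{b\epsilon}{1-b}-\epsilon=b^{t+1}g-\frac{\epsilon}{1-b}.\qquad\square$$

*Proof of Theorem 3.1.* Let $\epsilon=\frac14\alpha(1-\alpha)(c_M-c)(1-c_M)$. For large $N$, the event of Lemma 3.2 has probability at least $1-\delta$. On this event, apply Lemma 3.3 to $(Q,g,b)=(P_M,f,c_M)$ and to $(P,-f,c)$. Since $f(s)=1$ and $c<c_M$, every $s\in H_0$ and $t\ge0$ satisfy

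$$R_t^M-R_t=\frac{P_M^tf(s)-P^tf(s)}{2}\;\ge\;\frac{c_M^t-c^t}{2}-\frac{\epsilon}{1-c_M}.\tag{1}$$

Multiply (1) by $\alpha(1-\alpha)^t$ and sum over $0\le t\le T$. These coefficients add up to at most $1$. All the differences $c_M^t-c^t$ are nonnegative, so we may keep only the one with $t=1$. This gives

$$N\big(\widetilde\pi_M(H_0)-\widetilde\pi(H_0)\big)\ge\frac{\alpha(1-\alpha)(c_M-c)}{2}-\frac{\epsilon}{1-c_M}=\frac{\alpha(1-\alpha)(c_M-c)}{4}.\qquad\square$$

**Discussion.** The same estimates give three related statements.

- *Fixed walk lengths.* For a fixed finite $T$, choose $\epsilon$ so small that the right side of (1) is positive for $1\le t\le T$. This proves Lemma 3.4 of [2].
- *Other rankings.* Replace $\alpha(1-\alpha)^t$ by fixed coefficients $\gamma_t\ge0$ with $\gamma_1>0$ and $\Gamma=\sum_t\gamma_t<\infty$. The choice $\epsilon=\gamma_1(c_M-c)(1-c_M)/(4\Gamma)$ gives the gap $\gamma_1(c_M-c)/(4N)$. This covers heat-kernel PageRank, and inverse PageRank [8] truncated at a fixed length, both without degree normalization.
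- *Expectation over the graph.* The quantity $N(\widetilde\pi_M(H_0)-\widetilde\pi(H_0))$ is always at least $-1$, and it exceeds a positive constant with probability tending to $1$. Its expectation over $G$ is therefore also positive for large $N$.

## 4 CONCLUSION

We proved that, in the two-block model with fixed $p_{in}>p_{out}>0$ and large $N$, LAM raises the average PPR value of the seed block with high probability. The proof bounds the one-step drift of the block sign by its value in the fully labeled case, and then iterates that bound. It needs no limiting chain for the LAM walk and applies to all truncation lengths $T\ge1$ at once.
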